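# Unbalanced Optimal Transport and Density Control beyond Gaussian References

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unbalanced optimal transport (UOT) and unbalanced density control (UDC) can be solved globally when the references are Gaussian and the penalty is the Kullback–Leibler (KL) divergence. We extend this result to Student-t references with density power divergences, for every finite-variance tail index and every noise-free discrete-time linear system. The solution is explicit up to one scalar equation, which is a contraction. We also prove that the extension is maximal. In dimension at least two, among all regular divergences and all affine families of positive continuous densities with finite variance, these are the only pairs for which the optimal marginals stay in the family and are coupled affinely.

## 1. Introduction

UOT compares measures of different mass by replacing the marginal constraints of optimal transport with penalties (Liero et al., 2018). Nakashima et al. (2026a,b) introduced UDC, in which the mass is carried by a controlled linear system. For Gaussian references and KL penalties, they showed that Gaussian marginals and affine couplings are optimal, and they solved both problems by a convex program followed by a mass formula. Closed forms for the static Gaussian problem are due to Janati et al. (2020), with entropic regularization, and to Yang and Zhang (2026), without it and with unequal weights.

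Nakashima et al. (2026a) leave open the extension to non-Gaussian references and to other divergences. In balanced transport, affine optimality holds in every elliptical family (Gelbrich, 1990), so one might expect a similarly broad extension. We show that the reference family and the divergence have to be changed together, and that there is exactly a one-parameter way of doing so.

The pairing of Student laws with power entropies is classical (Johnson and Vignat, 2007; Ohta and Takatsu, 2011). The closest precedent for our converse is Takatsu (2013), who characterizes Gaussian and $q$-Gaussian measures among deformed exponential families through Wasserstein convexity and stability under an evolution equation. Our converse assumes neither an exponential-family structure nor any relation between the divergence and the references.

**Contributions:**

- We solve UOT globally for Student references and density power penalties (Theorem 4). The endpoint $\theta=0$ of this family is the Gaussian problem of Nakashima et al. (2026a, Theorem 4) and of Yang and Zhang (2026).
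- We solve the corresponding UDC problem without controllability or invertibility assumptions (Theorem 5).
- We prove that, for $d\ge2$, the affine reduction holds for no other regular divergence and no other such family of references (Theorem 6).

## 2. Preliminary

Let $\mathcal M_2^+(\mathbb R^d)$ be the set of finite nonnegative measures with finite second moment. An absolutely continuous measure is identified with its density. Push-forward is written $\#$, and $\infty\cdot0=0$.

A *regular divergence* from a positive density $\alpha$ is a functional
$$
D(\rho\,\|\,\alpha)=\int\delta(\rho(x),\alpha(x))\,dx,\qquad \delta(u,a)=\int_a^u\delta'(v,a)\,dv,
$$
where $\delta'$ is continuous on $(0,\infty)^2$, strictly increasing in its first argument, and satisfies $\delta'(a,a)=0$. We set $D=+\infty$ if $\rho$ has no density. Examples are the KL, reverse KL, squared Hellinger, $\chi^2$, Jensen–Shannon and squared $L^2$ divergences.

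For $0\le\theta<2/(d+2)$, put
$$
\Lambda(u)=\frac{u^{-\theta}-1}{\theta}\quad(\theta>0),\qquad \Lambda(u)=-\log u\quad(\theta=0).
$$
This is a decreasing bijection from $(0,\infty)$ onto $\{v:1+\theta v>0\}$, and
$$
\Lambda(uv)=u^{-\theta}\Lambda(v)+\Lambda(u).\tag{1}
$$
The *density power divergence* $D_\theta$ is the regular divergence with $\delta_\theta'(u,a)=\Lambda(a)-\Lambda(u)$, that is,
$$
\delta_\theta(u,a)=u\big(\Lambda(a)-\Lambda(u)\big)+\frac{a^{1-\theta}-u^{1-\theta}}{1-\theta}.\tag{2}
$$
Up to a constant factor, it is the divergence of Basu et al. (1998) with exponent $-\theta$. The case $\theta=0$ is KL, since $\delta_0(u,a)=u\log(u/a)-u+a$. For $u,a>0$ and $v\ge0$,
$$
\delta_\theta(v,a)=\delta_\theta(u,a)+\big(\Lambda(a)-\Lambda(u)\big)(v-u)+\delta_\theta(v,u),\tag{3}
$$
because both sides agree at $v=u$ and have the same derivative in $v$.

Let $\mathcal S_\theta$ be the set of positive densities $\rho$ for which $\Lambda(\rho(x))$ is a strictly convex quadratic polynomial. Thus $\mathcal S_0$ consists of the nondegenerate Gaussian measures. For $\theta>0$, the set $\mathcal S_\theta$ consists of the *Student measures*
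$$
c\,\big(1+(x-m)^\top\Sigma^{-1}(x-m)\big)^{-(\nu+d)/2},\qquad c>0,\quad \Sigma\succ0,\quad \nu=\frac2\theta-d .
$$
The range of $\theta$ corresponds to $\nu\in(2,\infty]$, which is exactly the range of finite variance.

## 3. Problem Setup

Throughout Sections 3–5, $\alpha,\beta\in\mathcal S_\theta$ have arbitrary masses, means and covariances, and $\gamma_1,\gamma_2>0$.

### 3.1 Unbalanced optimal transport problem

A *plan* is a measure $\pi\in\mathcal M_2^+(\mathbb R^d\times\mathbb R^d)$, with marginals $\pi_1,\pi_2$. The UOT problem is
$$
\inf_\pi\ J(\pi):=\int\ell\,d\pi+\gamma_1D_\theta(\pi_1\|\alpha)+\gamma_2D_\theta(\pi_2\|\beta).\tag{4}
$$
The standard cost is $\ell(x,y)=\|y-x\|^2$. To cover control as well, we allow $\ell$ to be any nonnegative quadratic form on a linear subspace $\mathcal V\subset\mathbb R^d\times\mathbb R^d$ that projects onto both factors, with $\ell=+\infty$ outside $\mathcal V$.

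### 3.2 Unbalanced density control problem

Fix a horizon $T\ge2$ and matrices $A\in\mathbb R^{d\times d}$, $B\in\mathbb R^{d\times d'}$. The UDC problem is
$$
\begin{aligned}
\inf_{\pi_1,\{U_k\}}\quad&\sum_{k=1}^{T-1}\iint\|u\|^2\,U_k(du|x)\,\pi_k(dx)+\gamma_1D_\theta(\pi_1\|\alpha)+\gamma_2D_\theta(\pi_T\|\beta)\\
\text{subject to}\quad&x_{k+1}=Ax_k+Bu_k,\qquad x_k\sim\pi_k,\qquad u_k\sim U_k(\cdot|x_k).
\end{aligned}\tag{5}
$$
The $U_k$ are probability kernels, and the mass of $\pi_1\in\mathcal M_2^+(\mathbb R^d)$ is free.

## 4. Global Solution Method to UOT

### 4.1 Restriction to Student marginals

We begin with a condition under which a plan with marginals in $\mathcal S_\theta$ is optimal among all plans. It is the usual duality argument, written as an identity.

**Proposition 1 (Optimality certificate).** *Let $\pi$ be a plan with $\pi_1,\pi_2\in\mathcal S_\theta$, and set*
$$
\varphi=\gamma_1\big(\Lambda(\pi_1)-\Lambda(\alpha)\big),\qquad\psi=\gamma_2\big(\Lambda(\pi_2)-\Lambda(\beta)\big).
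$$
*Suppose that $\varphi(x)+\psi(y)\le\ell(x,y)$ everywhere, with equality $\pi$-almost everywhere. Then*
$$
J(\pi)=\frac{\gamma_1}{1-\theta}\int\big(\alpha^{1-\theta}-\pi_1^{1-\theta}\big)+\frac{\gamma_2}{1-\theta}\int\big(\beta^{1-\theta}-\pi_2^{1-\theta}\big)<\infty,\tag{6}
$$
*and every plan $\tilde\pi$ satisfies*
$$
J(\tilde\pi)=J(\pi)+\int(\ell-\varphi-\psi)\,d\tilde\pi+\gamma_1D_\theta(\tilde\pi_1\|\pi_1)+\gamma_2D_\theta(\tilde\pi_2\|\pi_2).\tag{7}
$$
*In particular, $\pi$ is optimal and every optimal plan has the marginals $\pi_1,\pi_2$.*

*Proof.* The functions $\varphi,\psi$ are polynomials of degree at most two, so they are integrable against every plan. For $\rho\in\mathcal S_\theta$, the function $\rho^{1-\theta}=\rho\,(1+\theta\Lambda(\rho))$ is integrable. Now (6) follows from (2) and $\int\ell\,d\pi=\int\varphi\,d\pi_1+\int\psi\,d\pi_2$.

If a marginal of $\tilde\pi$ has no density, both sides of (7) are infinite. Otherwise (3) gives
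$$
\varphi\tilde\pi_1+\gamma_1\delta_\theta(\tilde\pi_1,\alpha)=\varphi\pi_1+\gamma_1\delta_\theta(\pi_1,\alpha)+\gamma_1\delta_\theta(\tilde\pi_1,\pi_1)
$$
pointwise, and likewise for the second marginal. Integrating and adding proves (7). ∎

### 4.2 Separation of the optimization

The data are collected in the function
$$
F(x,y)=\ell(x,y)+\gamma_1\Lambda(\alpha(x))+\gamma_2\Lambda(\beta(y)),
$$
which is a strictly convex quadratic on $\mathcal V$. Let $F_0$ be its minimum and $(m_1,m_2)$ its minimizer. We diagonalize $F$ by canonical correlations (Hotelling, 1936).

Let $C_{ij}$ be the covariance blocks of the Gaussian law on $\mathcal V$ with density proportional to $e^{-F/2}$. Since $\mathcal V$ projects onto both factors, $C_{11},C_{22}\succ0$. Take a singular value decomposition
$$
C_{11}^{-1/2}C_{12}C_{22}^{-1/2}=O_1\operatorname{diag}(r_i)\,O_2^\top,\qquad r_i\in[0,1],
$$
and put
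$$
L_j=C_{jj}^{1/2}O_j\operatorname{diag}\big(\sqrt{1+r_i}\big),\qquad\lambda_i=\frac{r_i}{1-r_i}\in[0,\infty].
$$

**Proposition 2 (Normal form).** *In the coordinates $x=m_1+L_1\xi$, $y=m_2+L_2\eta$,*
$$
F(x,y)=F_0+\sum_{i=1}^d\big[\xi_i^2+\eta_i^2+\lambda_i(\xi_i-\eta_i)^2\big].\tag{8}
$$

*Proof.* Under the Gaussian law above, the $2d$ variables $(\xi_i+\eta_i)/\sqrt2$ and $(\xi_i-\eta_i)/\sqrt2$ are centered and independent. Their variances are $1$ and $(1-r_i)/(1+r_i)$, respectively. Reading off the support and the log-density gives
$$
F-F_0=\frac12\sum_i\Big[(\xi_i+\eta_i)^2+\frac{1+r_i}{1-r_i}(\xi_i-\eta_i)^2\Big],
$$
which is (8). ∎

Each term of (8) can be divided between the two endpoints in any prescribed ratio $1:s$.

**Proposition 3 (Splitting).** *For $s>0$, let $t_i=t_i(s)$ be the positive root of*
$$
t^2+r_i(s-1)t-s=0,\tag{9}
$$
*and let $a_i=t_i(1+t_i)/(s+t_i)$. Then*
$$
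\xi_i^2+\eta_i^2+\lambda_i(\xi_i-\eta_i)^2=a_i\xi_i^2+sa_i\Big(\frac{\eta_i}{t_i}\Big)^2+\frac{\lambda_i}{t_i}(\eta_i-t_i\xi_i)^2.\tag{10}
$$
*Moreover, $0\le d\log t_i/d\log s\le1/2$.*

*Proof.* Drop the index. If $r=1$, then $t=1$ and $a=2/(1+s)$. Both sides of (10) equal $2\xi^2$ when $\xi=\eta$, and both are infinite otherwise.

If $r<1$, the left side minus $(\lambda/t)(\eta-t\xi)^2$ equals $\tilde a\xi^2+\tilde b\eta^2$, where $\tilde a=1+\lambda-\lambda t$ and $\tilde b=1+\lambda-\lambda/t$. Equation (9) says that $\tilde bt^2=s\tilde a$. Together with $\tilde a+\tilde bt=1+t$, this gives $\tilde a=a$ and proves (10).

For any $r$, put $N=s(1-rt)=t(t-r)$, where the second equality is (9). Implicit differentiation gives
$$
\frac{d\log t}{d\log s}=\frac{N}{s+t^2}.
$$
Clearly $N\le\min(s,t^2)$. If $N<0$, then both $rt>1$ and $t<r\le1$, which is impossible. ∎

The ratio $s$ must be consistent with the Jacobian of the resulting map. This is the only equation left to solve.

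**Algorithm 1 (UOT between Student measures).**

1. **Normal form.** Compute $F_0$, $m_j$, $L_j$ and $r_i$.
2. **Scalar equation.** Solve
$$
s=\frac{\gamma_2}{\gamma_1}\Delta(s)^\theta,\qquad \Delta(s):=\frac{|\det L_2|}{|\det L_1|}\prod_{i=1}^dt_i(s).\tag{11}
$$
3. **Plan (closed form).** Evaluate $t_i,a_i,\Delta$ at this $s$. With $\xi=L_1^{-1}(x-m_1)$, set
$$
Q_0=\frac{F_0-\gamma_2\Lambda(1/\Delta)}{1+s},\qquad
\pi_1^*(x)=\Lambda^{-1}\Big(\frac{Q_0+\sum_ia_i\xi_i^2}{\gamma_1}\Big),\qquad
\mathcal Tx=m_2+L_2\operatorname{diag}(t_i)\,\xi .
$$
Return $\pi^*=(\mathrm{id},\mathcal T)_\#\pi_1^*$.

**Theorem 4 (Global optimality of Algorithm 1).** *Equation (11) has exactly one solution. Its fixed-point iteration contracts in $\log s$ with factor at most $\theta d/2<1$.*

*The plan $\pi^*$ is a global minimizer of (4), its marginals lie in $\mathcal S_\theta$, and its cost is (6). Its mass is*
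$$
c^*=\frac{Z_\theta\,\gamma_1^{d/2}\,|\det L_1|}{\sqrt{a_1\cdots a_d}}\,\big[\Lambda^{-1}(Q_0/\gamma_1)\big]^{1-\theta d/2},\qquad Z_\theta:=\int_{\mathbb R^d}\Lambda^{-1}(\|z\|^2)\,dz.\tag{12}
$$
*The optimal marginals are unique. The optimal plan is unique if all $r_i>0$, which is the case for $\ell=\|y-x\|^2$.*

*Proof.* By Proposition 3, the logarithm of the right side of (11) has derivative in $[0,\theta d/2]$ with respect to $\log s$. This proves the claims about (11).

From (11) and the definition of $Q_0$,
$$
\gamma_1+\theta Q_0=\frac{\gamma_1+\gamma_2+\theta F_0}{1+s}.\tag{13}
$$
This number is positive, because $\gamma_1+\gamma_2+\theta F=\theta\ell+\gamma_1\alpha^{-\theta}+\gamma_2\beta^{-\theta}$ and the minimum of $F$ is attained. Hence $\pi_1^*$ is well defined and lies in $\mathcal S_\theta$.

The map $\mathcal T$ has absolute Jacobian determinant $\Delta$, so $\pi_2^*(\mathcal Tx)=\pi_1^*(x)/\Delta$. By (1) and (11),
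$$
\gamma_2\Lambda(\pi_2^*(y))=s\Big(Q_0+\sum_ia_i\frac{\eta_i^2}{t_i^2}\Big)+\gamma_2\Lambda(1/\Delta)=F_0-Q_0+s\sum_ia_i\frac{\eta_i^2}{t_i^2}.
$$
Thus $\pi_2^*\in\mathcal S_\theta$. For the functions $\varphi,\psi$ of Proposition 1, equations (8) and (10) give
$$
\ell-\varphi-\psi=F-\gamma_1\Lambda(\pi_1^*)-\gamma_2\Lambda(\pi_2^*)=\sum_i\frac{\lambda_i}{t_i}(\eta_i-t_i\xi_i)^2.\tag{14}
$$
This is nonnegative and vanishes on the graph of $\mathcal T$. Proposition 1 therefore gives optimality, the cost, and uniqueness of the marginals.

With $u_0=\Lambda^{-1}(Q_0/\gamma_1)$, identity (1) gives $\pi_1^*=u_0\,\Lambda^{-1}\big(u_0^\theta\sum_ia_i\xi_i^2/\gamma_1\big)$. A linear change of variables yields (12).

If all $r_i>0$, then (14) vanishes only on the graph of $\mathcal T$, so (7) determines the plan. Finally, by (8), the minimizer of $F(x,\cdot)$ is $\eta_i=r_i\xi_i$. For the standard cost this minimizer is an affine function of $x$ with linear part $(I+\Xi)^{-1}$, where $y^\top\Xi y$ is the quadratic part of $\gamma_2\Lambda(\beta(y))$. This matrix is invertible, so all $r_i>0$. ∎

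For $\theta=0$, equation (11) reads $s=\gamma_2/\gamma_1$ and no iteration is needed.

## 5. Global Solution Method to UDC

We reduce (5) to (4) through the minimum control energy. Put $\Phi=A^{T-1}$ and $\Gamma=[A^{T-2}B,\dots,AB,B]$, and define
$$
\mathcal V=\{(x,y):y-\Phi x\in\operatorname{range}\Gamma\},\qquad\ell(x,y)=\|\Gamma^\dagger(y-\Phi x)\|^2\ \text{ on }\mathcal V,\tag{15}
$$
where $\Gamma^\dagger$ is the pseudoinverse.

**Theorem 5 (Global solution of UDC).** *If $\operatorname{rank}[\Phi\ \ \Gamma]<d$, the zero measure is the optimal initial measure in (5). Otherwise, run Algorithm 1 with the cost (15), let $x_1\sim\pi_1^*$, and apply the inputs*
$$
(u_1,\dots,u_{T-1})=\Gamma^\dagger(\mathcal Tx_1-\Phi x_1).\tag{16}
$$
*Let $U_k^*$ be the conditional law of $u_k$ given $x_k$. Then $(\pi_1^*,\{U_k^*\})$ is a global minimizer of (5), with cost (6) and mass (12). If $A$ is invertible, every $U_k^*$ is a deterministic affine feedback.*

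*Proof.* If the rank is less than $d$, every nonzero terminal measure is singular and has infinite penalty, while the zero measure has finite cost.

Otherwise $\mathcal V$ projects onto both factors, and Theorem 4 applies. The number $\ell(x,y)$ is the least energy of an input sequence steering $x$ to $y$. For any policy of finite cost, the joint measure of $(x_1,x_T)$ is therefore a plan whose cost in (4) is no larger. So $J(\pi^*)$ is a lower bound for (5).

The inputs (16) attain this bound. By induction on $k$, the kernels $U_k^*$ produce the same joint measure of $(x_k,u_k)$ as (16), so they attain it too.

Now let $A$ be invertible. The minimizer of $F(x,\cdot)$ has the invertible linear part $(I+\Gamma\Gamma^\top\Xi)^{-1}\Phi$. As in Theorem 4, all $r_i>0$, so (14) vanishes only on the graph of $\mathcal T$. Suppose the trajectories (16) starting at $x$ and $x'$ meet at time $k$. Exchanging their tails gives
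$$
\ell(x,\mathcal Tx')+\ell(x',\mathcal Tx)\le\ell(x,\mathcal Tx)+\ell(x',\mathcal Tx')=\varphi(x)+\varphi(x')+\psi(\mathcal Tx)+\psi(\mathcal Tx').
$$
Hence (14) vanishes at $(x,\mathcal Tx')$, and $x=x'$. The affine map $x_1\mapsto x_k$ is thus invertible, so $u_k$ is an affine function of $x_k$. ∎

## 6. Maximality of the Solvable Class

### 6.1 Characterization

Let $h$ be any positive continuous density in $\mathcal M_2^+(\mathbb R^d)$. Its *affine family* is
$$
\mathcal F(h)=\{x\mapsto c\,h(Mx+b):\ c>0,\ M\text{ invertible},\ b\in\mathbb R^d\}.
$$
For a regular divergence $D$ and one fixed $\gamma>0$, consider
$$
\inf_\pi\ \int\|y-x\|^2d\pi+\gamma D(\pi_1\|\alpha)+\gamma D(\pi_2\|\beta).\tag{17}
$$

**Theorem 6 (Characterization of the affine reduction).** *Let $d\ge2$. The following are equivalent.*

1. *For all $\alpha,\beta\in\mathcal F(h)$, problem (17) has a finite-cost minimizer that is induced by an affine map and has its marginals in $\mathcal F(h)$.*
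2. *For all $\alpha,\beta\in\mathcal F(h)$, problem (17) has a finite-cost minimizer that is induced by an affine map and whose first marginal has a positive continuous density.*
3. *For some $\theta\in[0,2/(d+2))$, we have $\mathcal F(h)=\mathcal S_\theta$ and $D$ is a positive multiple of $D_\theta$.*

In particular, with KL penalties the reduction holds only for the Gaussian family. For the Gaussian family, it holds only with multiples of KL.

### 6.2 Proof of Theorem 6

Theorem 4 gives 3 ⇒ 1, and 1 ⇒ 2 is immediate. Assume statement 2, and absorb $\gamma$ into $\delta$.

Let $R(a,t)$ denote the solution $u>0$ of $\delta'(u,a)=-t$, whenever it exists. It is strictly decreasing in $t$, and $R(a,0)=a$. We shall determine $h$ and $R$.

**Step 1: optimality conditions.** Let $\pi=(\mathrm{id},\mathcal T)_\#\rho_1$ be a minimizer as in statement 2. Its second marginal $\rho_2$ has a density. Hence $\mathcal T$ is invertible, and $\rho_2$ is positive and continuous. Put $\varphi=-\delta'(\rho_1,\alpha)$ and $\psi=-\delta'(\rho_2,\beta)$, so that
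$$
\rho_1=R(\alpha,\varphi),\qquad\rho_2=R(\beta,\psi).\tag{18}
$$
Perturb $\pi$ by a small multiple, of either sign, of $(\mathrm{id},\mathcal T)_\#(\chi\,dx)$ with $\chi\in C_c(\mathbb R^d)$. Also perturb it by a small positive multiple of $\chi\,dx\,dy$ with $0\le\chi\in C_c(\mathbb R^{2d})$. The first variations give
$$
\varphi(x)+\psi(\mathcal Tx)=\|x-\mathcal Tx\|^2,\qquad\varphi(x)+\psi(y)\le\|x-y\|^2.\tag{19}
$$
Consequently, for all $x,x'$,
$$
\varphi(x')-\varphi(x)\le2(x-\mathcal Tx)^\top(x'-x)+\|x'-x\|^2 .
$$
Exchanging $x$ and $x'$ shows that $\varphi$ is differentiable, with $\nabla\varphi(x)=2(x-\mathcal Tx)$. Adding the two inequalities shows that $\mathcal T$ is monotone. Thus $\varphi,\psi$ are polynomials of degree at most two, and the linear part of $\mathcal T$ is symmetric positive definite. We write $\det\mathcal T$ for its determinant.

Since $\delta(\cdot,a)$ is strictly convex, the optimal marginals are unique. They determine $\varphi$, $\psi$ and $\mathcal T$. All these objects therefore inherit the symmetries of the problem.

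**Step 2: $h$ is elliptical.** Replace $h$ by a member of $\mathcal F(h)$ with $h(0)=1$ whose normalization has mean zero and covariance $I$. Let $O$ be orthogonal. Apply Step 1 to the references $h(nx)$ and $h(nOx)$, and rescale space by the factor $n$. We obtain densities $\rho_n$ and $\tilde\rho_n=(\mathcal T_n)_\#\rho_n$ such that
$$
\int\|x-\mathcal T_nx\|^2\rho_n\,dx+n^2D(\rho_n\|h)+n^2D(\tilde\rho_n\|h\circ O)\le C .
$$
Here $C$ is the transport cost of a fixed coupling of $h$ and $h\circ O$, and $\mathcal T_n$ is affine with symmetric positive definite linear part.

The convex function $\delta(\cdot,a)$ vanishes only at $a$. Along a subsequence, therefore, $\rho_n\to h$ and $\tilde\rho_n\to h\circ O$ almost everywhere. By dominated convergence, the moments of $\min(\rho_n,h)$ up to order two converge to those of $h$. The bound on the transport cost then bounds the coefficients of $\mathcal T_n$. The same argument with $\tilde\rho_n$ bounds those of $\mathcal T_n^{-1}$. Along a further subsequence, $\mathcal T_n\to\mathcal T_\infty$, whose linear part is symmetric positive definite.

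Because $\mathcal T_n$ and $\mathcal T_n^{-1}$ are bounded, $(\tilde\rho_n-h\circ O)\circ\mathcal T_n\to0$ locally in measure. Passing to the limit in $\rho_n=(\det\mathcal T_n)\,\tilde\rho_n\circ\mathcal T_n$ gives
$$
h(x)=(\det\mathcal T_\infty)\,h(O\mathcal T_\infty x).
$$
So $O\mathcal T_\infty$ preserves a measure with mean zero and covariance $I$, and must be linear and orthogonal. Positive definiteness forces $\mathcal T_\infty=\mathrm{id}$, whence $h=h\circ O$. We conclude that $h(x)=g(\|x\|^2)$, with $g$ positive and continuous and $g(0)=1$.

**Step 3: translations give a reflection identity.** Fix $c>0$ and put $G=cg$. For $m,\sigma>0$, take
$$
\alpha(x)=G\big(\|x+\tfrac m2e_1\|^2/\sigma^2\big),\qquad\beta(y)=\alpha(-y),
$$
where $e_1$ is the first coordinate vector.

The problem is invariant under $(x,y)\mapsto(-y,-x)$. Hence $\psi(y)=\varphi(-y)$, and the linear part of $\mathcal T$ equals its own inverse, so it is $I$. Invariance under sign changes of the other coordinates gives $\mathcal Tx=x+\tau e_1$ for some $\tau\in\mathbb R$.

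Write $x=\sigma(z,w)-\frac\tau2e_1$ with $z\in\mathbb R$ and $w\in\mathbb R^{d-1}$, and put $\varepsilon=(m-\tau)/(2\sigma)$. From $\nabla\varphi=-2\tau e_1$, the symmetry and (19), we get
$$
\begin{aligned}
\varphi(x)&=\tfrac12\tau^2-2\tau\sigma z,&\qquad\alpha(x)&=G\big((z+\varepsilon)^2+\|w\|^2\big),\\
\psi(\mathcal Tx)&=\tfrac12\tau^2+2\tau\sigma z,&\beta(\mathcal Tx)&=G\big((z-\varepsilon)^2+\|w\|^2\big).
\end{aligned}
$$
We have $\tau\ne0$, since otherwise $\alpha=\rho_1=\rho_2=\beta$. Set $\kappa=\varepsilon/(\tau\sigma)$.

Since $d\ge2$, the quantity $\|w\|^2$ takes every nonnegative value. By (18), the identity $\rho_1(x)=\rho_2(\mathcal Tx)$ becomes
$$
R\big(G(q),t\big)=R\big(G(q+\kappa(2t-\tau^2)),\,\tau^2-t\big)\qquad\text{for }t\in\mathbb R,\quad q\ge\Big(\varepsilon+\frac{\tau^2-2t}{4\tau\sigma}\Big)^2,\tag{20}
$$
and both sides are defined on this range. At $t=\tau^2$ it reads
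$$
G(q+\kappa\tau^2)=R\big(G(q),\tau^2\big)<G(q)\qquad\text{for }q\ge\Big(\varepsilon-\frac{\tau}{4\sigma}\Big)^2.\tag{21}
$$

This excludes $\kappa=0$. If $\kappa<0$, it bounds $G$ away from zero at infinity, contradicting integrability. So $\kappa>0$, which means $0<\tau<m$.

Now take $\sigma=1$ and let $m\to0$. Both the positive shift $\kappa\tau^2=\varepsilon\tau$ and the threshold in (21) tend to zero. Iterating (21) and using continuity shows that $G$ is nonincreasing. One more use of (21) shows that it is strictly decreasing. By integrability, $g$ maps $[0,\infty)$ onto $(0,1]$.

**Step 4: $\kappa$ depends only on $c$.** Take two choices of $(m,\sigma)$ with the same $c$, giving $(\tau_1,\kappa_1)$ and $(\tau_2,\kappa_2)$. If $\tau_1=\tau_2$, then (21) and injectivity of $G$ give $\kappa_1=\kappa_2$.

Otherwise choose $K(t)=k_1t+k_2t^2$ with $k_1+k_2\tau_j^2=\kappa_j$ for $j=1,2$. Then
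$$
K(t)-K(\tau_j^2-t)=\kappa_j(2t-\tau_j^2).
$$
Consider the set of $t$ such that $R(G(q),t)=G(q+K(t))$ for all sufficiently large $q$. It contains $0$. By (20), it is invariant under both reflections $t\mapsto\tau_j^2-t$. Hence it contains $(\tau_2^2-\tau_1^2)\mathbb Z$.

Both $R(a,\cdot)$ and $G$ are strictly decreasing, so $K$ is increasing on this two-sided progression. This forces $k_2=0$, and so $\kappa_1=\kappa_2$.

Write $\kappa(c)$ for the common value, and choose $\sigma^2=1/(4\kappa(c))$. Then $\varepsilon=\kappa(c)\tau\sigma=\tau/(4\sigma)$, so the threshold in (21) is zero. Moreover $m=\tau+2\sigma\varepsilon=3\tau/2$, so $\tau$ takes every positive value. Therefore
$$
R\big(cg(q),t\big)=c\,g\big(q+\kappa(c)t\big)\qquad\text{for all }c>0,\ q\ge0,\ t\ge0.\tag{22}
$$

**Step 5: identification of $g$, and of $\delta'(u,a)$ for $u\le a$.** At $q=0$, (22) gives $R(a,t)=a\,g(\kappa(a)t)$. In particular $1/\kappa(a)=-\delta'(ag(1),a)$, so $\kappa$ is continuous. Taking $a=cg(q)$ and comparing with (22),
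$$
g(q+t)=g(q)\,g\Big(\frac{\kappa(cg(q))}{\kappa(c)}\,t\Big)\qquad(q,t\ge0).
$$
Since $g$ is injective, $\kappa(cv)/\kappa(c)$ does not depend on $c$ for $v\in(0,1]$. By continuity, $\kappa(c)=\kappa(1)c^\theta$ for some real $\theta$. Thus
$$
g(q+t)=g(q)\,g\big(g(q)^\theta t\big).
$$
This is the threshold-stability equation of generalized Pareto laws (Balkema and de Haan, 1974), and we solve it directly.

The monotone function $g$ is differentiable at some point. The equation transfers right differentiability from that point to $0$, and then to every $q$, with $g'_+(q)=g'_+(0)\,g(q)^{1+\theta}$. A continuous function with a continuous right derivative is $C^1$. So $g'=-\mu g^{1+\theta}$ for some $\mu>0$.

If $\theta<0$, then $g$ would reach zero at a finite point. Hence $\theta\ge0$ and $g(q)=\Lambda^{-1}(\mu q)$. Finiteness of the second moment gives $\theta<2/(d+2)$, and therefore $\mathcal F(h)=\mathcal S_\theta$.

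Put $\bar\gamma=1/(\mu\kappa(1))$. By (1), $\Lambda(R(a,t))=\Lambda(a)+t/\bar\gamma$ for all $t\ge0$. Equivalently,
$$
\delta'(u,a)=\bar\gamma\big(\Lambda(a)-\Lambda(u)\big)\tag{23}
$$
holds for $0<u\le a$. It remains to prove (23) for $u>a$.

**Step 6: $u>a$ when $\theta=0$.** Fix $m,\sigma>0$ and $t<0$. Now $\kappa$ does not depend on $c$. Hence neither do $\tau=m/(1+2\kappa\sigma^2)$, $\varepsilon$, or the threshold in (20). Fix $q$ above this threshold. Evaluating the right side of (20) by (22) gives
$$
R(cg(q),t)=cg(q)\,e^{-t/\bar\gamma}.
$$
Since $c>0$ and $t<0$ are arbitrary, (23) follows.

**Step 7: $u>a$ when $\theta>0$.** Fix $u>a$ and put $\omega=\theta/\bar\gamma$. We first construct references of equal mass whose optimal first marginal for $\bar\gamma D_\theta$ takes the value $u$ at a point where $\alpha=a$. We then show that the same marginal is optimal for $D$.

*Construction.* Choose $p_1>0$ with $1+\omega/p_1>(u/a)^\theta$. Put $t_1=2$, and choose $t_2>1$ so large that $s:=(2t_2)^\theta$ satisfies $sp_1>2\omega$. Then choose $p_2$ so large that
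$$
sp_2>\omega t_2(t_2-1),\qquad 1+\omega(t_2-1)/p_2<(u/a)^\theta .
$$
For $i\ge3$ put $t_i=p_i=1$. For $p_0>0$ and $-sp_0<\omega b<p_0$, define $\mathcal T^\circ=\operatorname{diag}(t_i)$ and
$$
P(x)=p_0+\sum_{i=1}^dp_ix_i^2,\qquad\varphi^\circ(x)=b+\sum_{i=1}^d(1-t_i)x_i^2,\qquad\psi^\circ(y)=-b+\sum_{i=1}^d(1-t_i^{-1})y_i^2 .
$$
Define the references by
$$
\alpha^{-\theta}=P-\omega\varphi^\circ,\qquad\beta^{-\theta}=s\,P\circ(\mathcal T^\circ)^{-1}-\omega\psi^\circ .
$$
The constant and quadratic coefficients of both polynomials are positive, so $\alpha,\beta\in\mathcal S_\theta$. As functions of $b$, their masses are proportional to $(p_0-\omega b)^{-\nu/2}$ and $(sp_0+\omega b)^{-\nu/2}$. We can therefore choose $b$ so that the masses are equal.

We have $s=(\det\mathcal T^\circ)^\theta$ and
$$
\|x-y\|^2-\varphi^\circ(x)-\psi^\circ(y)=\sum_i\frac{(y_i-t_ix_i)^2}{t_i}.
$$
By Proposition 1, the optimal first marginal for the penalty $\bar\gamma D_\theta$ is $P^{-1/\theta}$.

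The range of $x\mapsto(P(x),\alpha(x)^{-\theta})$ contains the cone generated by $(p_1,\,p_1+\omega)$ and $(p_2,\,p_2+\omega(t_2-1))$, translated by $(p_0,\,p_0-\omega b)$. The point $(u^{-\theta},a^{-\theta})$ is interior to the untranslated cone, and the translation tends to zero with $p_0$. Fix $p_0$ small enough that some $\bar x$ satisfies
$$
P(\bar x)^{-1/\theta}=u,\qquad\alpha(\bar x)=a.\tag{24}
$$

*Comparison.* Let $(\rho_1,\rho_2,\varphi,\psi,\mathcal T)$ be the solution of Step 1 for these references and the divergence $D$. By symmetry, $\mathcal T$ is linear and diagonal, and $\varphi,\psi$ are even in each coordinate. We claim that $\varphi\ge0$ and $\psi\circ\mathcal T\ge0$ on some nonempty open set.

If $\mathcal T=I$, then $\varphi=-\psi$ is constant. By (18) and equality of the reference masses, the constant is zero, and the claim holds.

If $\mathcal T\ne I$, then (19) shows that the open sets $\{\varphi>0\}$ and $\{\psi\circ\mathcal T>0\}$ cover the connected orthant $(0,\infty)^d$. Suppose they do not meet there. Then one of the two functions is positive throughout the orthant and the other is nonpositive. By (18) and evenness, the mass of the plan is strictly below one reference mass and at least the other. This is impossible, so the claim holds.

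By Step 5, the identities
$$
\rho_1^{-\theta}=\alpha^{-\theta}+\omega\varphi,\qquad\rho_2^{-\theta}=\beta^{-\theta}+\omega\psi\tag{25}
$$
hold where $\varphi\ge0$ and where $\psi\ge0$, respectively. Also $\rho_2^{-\theta}\circ\mathcal T=(\det\mathcal T)^\theta\rho_1^{-\theta}$ everywhere. On the open set just found, it follows that
$$
(\beta^{-\theta}+\omega\psi)\circ\mathcal T=(\det\mathcal T)^\theta(\alpha^{-\theta}+\omega\varphi).
$$
Both sides are polynomials, so this holds on all of $\mathbb R^d$. Hence the first identity of (25) at $x$ is equivalent to the second at $\mathcal Tx$. By (19), at least one of $\varphi(x)$ and $\psi(\mathcal Tx)$ is nonnegative. Both identities therefore hold everywhere.

The positive quadratics in (25) are strictly convex because $\rho_1,\rho_2$ are integrable, so $\rho_1,\rho_2\in\mathcal S_\theta$. By (19), (25) and Proposition 1, this plan is also optimal for $\bar\gamma D_\theta$. Uniqueness of the marginals gives $\rho_1=P^{-1/\theta}$. At the point $\bar x$ of (24),
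$$
\delta'(u,a)=-\varphi(\bar x)=\frac{a^{-\theta}-u^{-\theta}}{\omega},
$$
which is (23). Thus $D$ is a positive multiple of $D_\theta$. ∎

## 7. Numerical Example

We run Algorithm 1 on an example that can be checked by hand. Let $d=1$ and $\theta=1/2$, so that $\nu=3$. Take the standard cost, $\gamma_1=\gamma_2=1/2$, and
$$
\alpha(x)=(1+17x^2)^{-2},\qquad\beta(y)=(2+y^2)^{-2}.
$$
The reference masses are approximately $0.381$ and $0.555$.

Here $F=1+18x^2-2xy+2y^2$, which gives $F_0=1$, $r_1=1/6$, $L_1=1/\sqrt{15}$ and $L_2=3L_1$. Equation (11) is solved by $s=2$, with $t_1=4/3$ and $\Delta=4$. Then $a_1=14/15$ and $Q_0=0$, so
$$
\mathcal Tx=4x,\qquad\pi_1^*(x)=(1+14x^2)^{-2},\qquad\pi_2^*(y)=\big(2+\tfrac74y^2\big)^{-2}.
$$
The certificate is $\varphi=-3x^2$ and $\psi=\frac34y^2$, for which $(y-x)^2-\varphi-\psi=\frac14(y-4x)^2$. The optimal mass is approximately $0.420$, and the optimal cost is approximately $0.465$.

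## 8. Conclusion

The global solution of Gaussian UOT and UDC extends to Student references with any common finite-variance tail index, once KL is replaced by the matching density power divergence. The computation requires linear algebra and one scalar contraction. Theorem 6 shows that, for $d\ge2$, no other regular divergence and no other affine family of positive continuous densities with finite variance admits this reduction. The converse for $d=1$, references with bounded support, and systems with process noise are not treated here.
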